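# CONSTANT-FACTOR GUARANTEES FOR ALLOCATION-DEPENDENT DISTORTION WITH ANY NUMBER OF GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair k-means Consensus Clustering (FKCC) multiplies the distortion of each group–cluster cell by a power $\alpha$ of the group's share in that cell. Its existing solver guarantees only a local optimum. We give two deterministic polynomial-time algorithms whose approximation factors are independent of the dimension and of the numbers of objects, clusters and groups. With $(1+\varepsilon)k$ clusters, every group simultaneously pays at most a constant times its cost in a benchmark $k$-clustering, even a randomized one. With exactly $k$ clusters, the total cost is within a constant of the optimum once the farthest $\varepsilon$ fraction of each cell is trimmed. The first guarantee needs its spare clusters: with only $k+k^{1-\eta}$ clusters, every constant factor is NP-hard. Its exponential dependence on $\alpha$ is also necessary.

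## 1 INTRODUCTION

A fair clustering ensemble must fit the base partitions while taking account of protected groups. Anonymous (2027) proposed to combine these aims in one objective, FKCC, which charges a group more for a cluster as its share in that cluster grows. That work solves the allocation problem for fixed distortions and gives a coordinate-descent solver. It leaves open how far the computed clustering is from optimal, and whether some groups pay for the gains of others.

The usual k-means arguments do not answer these questions, because they merge nearby clusters. Suppose that $N$ members of a group coincide with a center and one more lies at distance 1. If the extra member uses a second copy of that center, the unnormalized cost is 1. If the two copies are merged, it is $(N+1)^\alpha$. With one group, the second center could simply move to the distant member. With many groups, each may need that center for different members. We therefore ask: *can one set of centers be found efficiently that is nearly optimal for all groups at once?*

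We show that it can, if an arbitrarily small fraction of spare clusters is allowed. Our contributions are as follows:

- With $(1+\varepsilon)k$ clusters, we meet every attainable vector of group costs within a factor $O(\varepsilon^{-4\alpha-6})$. This approximates both the FKCC objective and its worst-group version (Theorem 1).
- With exactly $k$ clusters, we give a constant-factor approximation for a ranked form of the objective. The same clustering has $\varepsilon$-trimmed FKCC cost $O(\varepsilon^{-\alpha})$ times the optimum, for all $\varepsilon$ at once (Theorem 2).
- We prove that the first result requires both spare clusters and a factor exponential in $\alpha$, unless P = NP (Theorem 3).

We do not obtain a constant factor for the total cost with exactly $k$ clusters and no trimming.

## 2 Related Work

**Size-weighted clustering.** With singleton groups, FKCC is k-means, which is APX-hard (Awasthi et al., 2015). With one group and $\alpha=1$, it is squared-Euclidean min-sum clustering. For metric min-sum clustering, Behsaz et al. (2019) give an $O(\log n)$-approximation, and Bartal et al. (2001) give a constant factor with $O(k)$ clusters. Banerjee et al. (2020) use $k$ clusters, discard an $\varepsilon$ fraction of the points, and obtain $O(\varepsilon^{-3})$, also for squared distances and against an optimum with outliers. In this one-group case, Theorem 1 needs only $(1+\varepsilon)k$ clusters, and Theorem 2 gives $O(\varepsilon^{-1})$ against the optimum without outliers. Recent work provides schemes parameterized by $k$ (Karthik et al., 2024; 2026) and coresets (Dallal & Krauthgamer, 2026), again for one group. When each group is large and concentrated at one point, FKCC approaches fuzzy k-means, for which Blömer et al. (2015) give schemes for fixed $k$.

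**Fair clustering and ensembles.** For ordinary distortion, filtering (Lin & Vitter, 1992) gives group-wise guarantees with spare centers (Abbasi et al., 2021). Without spare centers, the worst-group factor grows with the number of groups (Bhattacharya et al., 2014; Makarychev & Vakilian, 2021). These algorithms let each point use its nearest center, which is not valid for FKCC. Other fair ensembles use regularizers (Zhou et al., 2025) or hard constraints (Chakraborty et al., 2025). We know of no earlier constant-factor guarantee for allocation-dependent distortion with general groups and arbitrary $k$.

**Techniques used.** We borrow filtering and consolidation from Lin & Vitter (1992) and Charikar et al. (1999), and bundles from Hajiaghayi et al. (2016). Reverse greedy was analyzed for k-median by Chrobak et al. (2006), and numbered slots come from scheduling (Horn, 1973). Fichtenberger et al. (2021) use the principle that, if few centers can be deleted cheaply, most lie near optimal centers. The new steps are the counting argument of Lemma 1, the exchange argument of Lemma 2, and the deletion bound of Lemma 3.

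## 3 Allocation-Dependent Clustering

### 3.1 Representation and Group Costs

There are $n$ objects, partitioned into groups $G_1,\dots,G_T$ of sizes $n_t$. The objects and a finite set $\mathcal F$ of candidate centers lie in a metric space with distance $d$. Write $B(c,r)$ for a closed ball. Fix $\alpha>0$ and $z\ge1$. Throughout, $C$ denotes a constant depending only on $\alpha$ and $z$, which may change between occurrences.

A $k$-clustering is a multiset of at most $k$ centers together with an assignment of objects to them. Copies of a center count as different clusters. Let $G_{tq}$ be the part of $G_t$ assigned to center $q$, with $n_{tq}=|G_{tq}|$ and $p_{tq}=n_{tq}/n_t$. Define

$$J_t=\sum_q p_{tq}^{\alpha}\sum_{v\in G_{tq}}d(v,q)^z,\qquad J=\sum_tJ_t. \tag{1}$$

Let $\mathrm{OPT}$ be the minimum of $J$ over $k$-clusterings.

FKCC is the Euclidean case $\alpha=z=2$ with free centers. Moving each center to its nearest object at most doubles every distance. Taking $\mathcal F$ to be the objects therefore loses at most a factor 4 in each $J_t$. If $k\le n$, empty clusters can be filled by singletons without increasing any $J_t$.

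### 3.2 Ranked and Trimmed Distortion

List the distances in cell $(t,q)$ in decreasing order, $d_{tq1}\ge d_{tq2}\ge\cdots$. The *ranked* and *trimmed* distortions are

$$J^{\rm rank}=\sum_{t,q}\sum_{s=1}^{n_{tq}}\Big(\frac{s}{n_t}\Big)^{\alpha}d_{tqs}^z,\qquad J^{(\varepsilon)}=\sum_{t,q}p_{tq}^\alpha\sum_{s>\varepsilon n_{tq}}d_{tqs}^z.$$

Trimming leaves all objects assigned and all coefficients $p_{tq}$ unchanged. Comparing terms gives

$$\varepsilon^\alpha J^{(\varepsilon)}\le J^{\rm rank}\le J. \tag{2}$$

### 3.3 Fractional Relaxation

Let $y_i\ge0$ be the center mass at $i\in\mathcal F$, with $\sum_iy_i\le k$. Each group $t$ has nonnegative variables $y_{tis}$ and $x_{vis}$, for $v\in G_t$ and $s\in\{1,\dots,n_t\}$, satisfying

$$\sum_sy_{tis}\le y_i,\qquad x_{vis}\le y_{tis},\qquad \sum_{v\in G_t}x_{vis}\le s\,y_{tis},\qquad \sum_{i,s}x_{vis}=1. \tag{3}$$

Its fractional cost is $L_t=n_t^{-\alpha}\sum_{v\in G_t}\sum_{i,s}s^\alpha d(v,i)^zx_{vis}$.

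Every random $k$-clustering gives a feasible solution with $L_t=\mathbb EJ_t$. Take $y_i$ to be the expected number of centers at $i$, and $y_{tis}$ the expected number of these that serve exactly $s$ members of $G_t$. Take $x_{vis}$ to be the probability that $v$ uses such a center.

## 4 Theoretical Analysis

All algorithms below are deterministic and run in polynomial time. They need fixed powers only up to constant factors, so rational arithmetic suffices.

### 4.1 A Guarantee for Every Group

**Proposition 1 (Group-blind rounding).** *Let $0<\varepsilon\le1$. From $y$ alone, one can compute a multiset $Y$ of at most $(1+\varepsilon)k$ centers with the following property. For every group and every solution of Eq. (3), one can compute an assignment of that group to $Y$ with*

$$J_t\le C\varepsilon^{-4\alpha-6}L_t.$$

Appendix A first divides a group into *packets*, each owning almost a unit of nearby center mass. It then routes packets so that only packets of the same radius share a center. This avoids the expensive merges described in Section 1.

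**Theorem 1 (Simultaneous approximation).** *Given $0<\varepsilon\le1$ and targets $\tau_1,\dots,\tau_T$, one can do one of the following:*

1. *certify that no random $k$-clustering has $\mathbb EJ_t\le\tau_t$ for all $t$;*
2. *find a clustering with at most $(1+\varepsilon)k$ clusters and $J_t\le C\varepsilon^{-4\alpha-6}\tau_t$ for all $t$.*

*With the same factor and number of clusters, one can approximate the minimum over $k$-clusterings of $J$, or of $\max_tJ_t/n_t$.*

The theorem also limits how much the cluster label $Q$ of a uniformly random object reveals about its group $G$.

**Corollary 1 (Bounded dependence).** *Suppose we are given $D_1,\dots,D_T>0$, and some $k$-clustering has all $p_{tq}\le2/k$ and gives each group $t$ mean unweighted distortion at most $D_t$. Then one can find a clustering with at most $(1+\varepsilon)k$ clusters such that*

$$J_t/n_t\le C_\varepsilon k^{-\alpha}D_t\ \text{ for all }t,\qquad I(G;Q)\le C_\varepsilon,$$

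*where $C_\varepsilon$ depends only on $\alpha,z,\varepsilon$.*

For comparison, the mutual information $I(G;Q)$ of a segregated clustering can be as large as $\log\min\{k,T\}$.

### 4.2 Exactly k Clusters

**Theorem 2 (No spare clusters).** *One can find a $k$-clustering whose ranked distortion is at most $C$ times the minimum ranked distortion. It satisfies*

$$J^{(\varepsilon)}\le C\varepsilon^{-\alpha}\,\mathrm{OPT}\qquad\text{for every }\varepsilon\in(0,1).$$

The proof is in Appendix B. If each group is concentrated at one point, then $J\le(\alpha+1)J^{\rm rank}$, so no trimming is needed.

### 4.3 Lower Bounds

**Theorem 3 (Limits of Theorem 1).** *Let $z=2$ and allow arbitrary Euclidean centers. The following hold even when all objects are standard basis vectors, as in the association representation of one base partition.*

*(a) For all $\Gamma\ge1$ and $\eta\in(0,1)$, it is NP-hard to find a clustering with at most $k+k^{1-\eta}$ clusters whose value $\max_tJ_t/n_t$ is within a factor $\Gamma$ of the optimum over $k$-clusterings.*

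*(b) There are absolute constants $c,\varepsilon_0>0$ such that, whenever $c(3/2)^\alpha\ge1$, it is NP-hard to find a clustering with at most $(1+\varepsilon_0)k$ clusters and $J\le c(3/2)^\alpha\,\mathrm{OPT}$.*

The proof is in Appendix C. For fixed $z$, the constant in Proposition 1 is $2^{O(\alpha+1)}$. Thus, unless P = NP, the best factor with $(1+\varepsilon)k$ clusters is $2^{\Theta(\alpha)}$ as $\alpha\to\infty$, for each fixed $\varepsilon\le\varepsilon_0$.

## 5 Conclusion

Allocation-dependent distortion admits global guarantees that do not weaken as groups or clusters are added. A small fraction of spare clusters protects every group at once, and trimming replaces the spare clusters when only the total matters. The constants are large and we make no empirical claims. A constant factor for the untrimmed total with exactly $k$ clusters remains open.

## A Derivations for the Group-Wise Guarantee

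Put $\delta=\varepsilon/14$. We regard $y$ as divisible material, with an amount $y_i$ located at $i$, so that portions of it can be disjoint or overlap. Fix one group, drop the common factor $n_t^{-\alpha}$, and write $L$ for its fractional cost.

### A.1 Decomposition into Packets

**Lemma 1.** *One can compute at most $2k$ packets. Packet $a$ has a point $c_a$, a radius $R_a$, memberships $x_a(v)\ge0$ with load $\ell_a=\sum_vx_a(v)\ge1/2$, and a portion of $y$ called its claim. They satisfy:*

- *(P1) $\sum_ax_a(v)\ge\delta$ for every member $v$;*
- *(P2) $\sum_vx_a(v)\,d(v,c_a)^z\le\ell_aR_a^z$;*
- *(P3) the claims are disjoint, and the claim of $a$ has mass $1-6\delta$ and lies in $B(c_a,R_a)$;*
- *(P4) $\sum_a\ell_a^{\alpha+1}R_a^z\le C\delta^{-2\alpha-5}L$.*

*Proof.* **Pieces.** Give $v$ the budget $b_v=\delta^{-1}\sum_{i,s}s^\alpha d(v,i)^zx_{vis}$, so that $\sum_vb_v=L/\delta$. Set $x_{vis}$ to zero whenever $s^\alpha d(v,i)^z>b_v$. By Markov's inequality, each member loses weight at most $\delta$.

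Split each pair $(i,s)$, with its mass $y_{tis}$ and its memberships, into equal *pieces* of mass at most $\delta$. A piece $P$ has a location $i_P$, a mass $y_P$, and memberships $x_P(v)\le y_P$. Its size and mean budget are

$$\sigma_P=\frac{\sum_vx_P(v)}{y_P},\qquad \bar b_P=\frac{\sum_vx_P(v)b_v}{\sum_vx_P(v)}.$$

Memberships will later be deleted, and these quantities always refer to the current piece. Whenever $\sigma_P<1$, lower $y_P$ to $\sum_vx_P(v)$, and discard empty pieces. This preserves $x_P(v)\le y_P$ and keeps $1\le\sigma_P\le s$. Hence at all times

$$x_P(v)>0\ \Longrightarrow\ \sigma_P^\alpha\,d(v,i_P)^z\le b_v. \tag{4}$$

Say that $P$ *affords* a point $c$ if

$$\sigma_P^\alpha\,d(c,i_P)^z\le 2^z\cdot3\bar b_P/\delta. \tag{5}$$

Put $M=6/\delta^2$. A *packet* is a collection of pieces of total mass in $[1-5\delta,1]$, with sizes within a factor $M$ of each other, all affording one point $c$ that is a member or a candidate. Since pieces have mass at most $\delta$, any heavier collection with the last two properties contains a packet. A packet, if one exists, can be found by trying every $c$ and every smallest size.

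**Extraction.** Repeatedly find a packet $a$, remove its pieces, and put $x_a=\sum_{P\in a}x_P$. A member retires once its total membership in extracted packets reaches $\delta$, and is then deleted from the remaining pieces. We show that a packet exists as long as the set $X$ of unretired members is nonempty. Each $v\in X$ has total membership in $(1-2\delta,1]$ in the remaining pieces. In particular, $\sum_Py_P\sigma_P\le|X|$.

Suppose there is no packet. Call $v$ *typical* for $P$ if $x_P(v)>0$ and $b_v\le3\bar b_P/\delta$. Let $\phi(v)$ be the membership of $v$ in pieces for which it is not typical. Markov's inequality within each piece gives

$$\sum_{v\in X}\phi(v)\le\delta|X|/3. \tag{6}$$

Let $\psi(v)$ be the sum of $x_P(v)x_{P'}(v)$ over all pairs such that $v$ is typical for $P'$ and $\sigma_{P'}\le\sigma_P/M$.

Fix $P$ and $\tau\le\sigma_P$. Consider the pieces $P'$ of size in $(\tau/2,\tau]$ that have a typical member $v$ with $x_P(v)>0$. Applying Eq. (4) to both pieces gives

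$$d(i_P,i_{P'})\le2\,(b_v/\sigma_{P'}^\alpha)^{1/z},$$

so $P'$ affords $i_P$. Since there is no packet, these pieces have total mass less than 1. Using $x_P(v)\le y_P$, their pairs with $P$ contribute at most $y_P\tau$ to $\sum_v\psi(v)$. Summing over $\tau=\sigma_P/M,\ \sigma_P/(2M),\dots$ and then over $P$ yields

$$\sum_{v\in X}\psi(v)\le\frac2M\sum_Py_P\sigma_P\le\delta^2|X|/3. \tag{7}$$

By Eqs. (6) and (7), some $v\in X$ has $\phi(v)<\delta$ and $\psi(v)<\delta^2$. Its typical membership exceeds $1-3\delta$. Sort this membership by piece size, and set aside weight $\delta$ at each end.

If two pieces meeting the middle part had size ratio at least $M$, the two ends would give $\psi(v)\ge\delta^2$. So the pieces meeting the middle part have sizes within a factor $M$. Their total mass exceeds $1-5\delta$, because $y_P\ge x_P(v)$. By Eq. (4) and typicality, they all afford $v$. They therefore contain a packet, a contradiction.

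Thus every member retires, which proves (P1). Each packet has mass at least $1/2$, so there are at most $2k$ packets and each has $\ell_a\ge1/2$.

**Radii.** For a packet $a$, put

$$W_a=\sum_{P\in a}y_P\sigma_P\bar b_P=\sum_vx_a(v)b_v.$$

Then $\sum_aW_a\le L/\delta$. Also $\ell_a\le M\sigma_P$ for every $P\in a$.

Let $R'$ be the least radius around $c_a$ containing mass at least $1-6\delta$ of the packet's pieces. Take exactly that much of this mass as the claim. The pieces at distance at least $R'$ have mass at least $\delta$, so Eq. (5) gives

$$\delta\,\ell_a^{\alpha+1}R'^z\le\sum_{P\in a}y_P(M\sigma_P)^{\alpha+1}d(c_a,i_P)^z\le CM^{\alpha+1}W_a/\delta.$$

Define $R''$ by $\ell_aR''^z=\sum_vx_a(v)d(v,c_a)^z$. By Eqs. (4) and (5),

$$\ell_a^{\alpha+1}R''^z\le 2^zM^\alpha\sum_{P\in a}\sum_vx_P(v)\,\sigma_P^\alpha\big(d(v,i_P)^z+d(i_P,c_a)^z\big)\le CM^\alpha W_a/\delta.$$

Taking $R_a=\max\{R',R''\}$ proves (P2)–(P4). □

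### A.2 Opening Centers and Routing Packets

Put $\theta=1-7\delta$. While possible, choose a ball of least radius, centered at a candidate, that contains unbundled mass at least $\theta$. Make mass $\theta$ from this ball into a *bundle* of that radius, and open a center at one of the bundle's locations. The resulting multiset $Y$ depends only on $y$, and $|Y|\le k/\theta\le(1+\varepsilon)k$.

Bundles are created in nondecreasing order of radius. Hence:

(B) For every candidate $i$ and every $r\ge0$, less than $\theta$ of the mass in $B(i,r)$ lies outside bundles of radius at most $r$.

Round each positive $R_a$ up to a power of 64. This preserves (P1)–(P4), with a larger constant.

**Lemma 2.** *One can compute $\gamma_{aq}\ge0$, for $q\in Y$, with $\sum_q\gamma_{aq}=1$ and $\sum_a\gamma_{aq}\le2/\delta$. All packets with $\gamma_{aq}>0$ have a common radius $R_q$ and satisfy $d(c_a,q)\le62R_q$.*

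*Proof.* Process the packet radii in increasing order, starting with zero if it occurs. Each round *takes* some bundles and moves parts of the claims of later packets. We maintain the following invariant: claims of unprocessed packets are disjoint, have mass $1-6\delta$, and avoid all taken bundles.

Round $R$ will move each part of a claim by at most $60R$. The total displacement before round $R$ is therefore at most $60R/63$. So the claim of a packet $a$ of radius $R$ then lies in $B(c_a,2R)$. Call these packets and claims *current*.

**Districts.** Call a bundle *small* if its radius is at most $4R$. Applying (B) at a location of a current claim shows that more than $\delta$ of that claim lies in small bundles. A small bundle overlapping the claim of $a$ is untaken and lies in $B(c_a,10R)$.

Choose a maximal set of current packets, called *leaders*, whose points are pairwise more than $20R$ apart. Assign each small bundle that overlaps a current claim to a leader, as follows. If it overlaps a leader's claim, use that leader, which is unique. Otherwise choose a current packet whose claim it overlaps, and use a leader within $20R$ of that packet. The bundles assigned to one leader form its *district*. They lie within $30R$ of the leader's point.

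Let $w$ be the total current claim mass in the bundles of a district. The district has at least one bundle and at least $w/\theta\ge w$ bundles. Take $h=\max\{1,\lfloor w\rfloor\}$ of them.

**Restoring the invariant.** Release the current claim mass in the district's bundles, together with the part of the leader's claim outside small bundles. This includes the leader's whole claim, so the released mass is at least $\max\{w,1-6\delta\}\ge h\theta$.

The taken bundles have total mass $h\theta$. If they contain released mass $w'$, then later claims occupy at most $h\theta-w'$ of them. At least $h\theta-w'$ released mass lies outside them, and we move those parts of later claims onto it.

Released portions of different districts are disjoint, and no destination lies in a taken bundle. Each part thus moves at most once in this round, by at most $60R$, and the invariant holds.

**Routing.** Divide each current packet among the districts in proportion to its claim mass in their bundles. Within a district, divide it equally among the centers of the $h$ taken bundles. Each such center receives total fraction at most $w/(\delta h)\le2/\delta$. A packet using a district is within $32R$ of its leader, and hence within $62R$ of its centers. A bundle is taken in only one round, so each center receives only one radius. □

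### A.3 Proof of Proposition 1

Put $\Lambda_q=\sum_a\gamma_{aq}\ell_a$ and $N_q=\lceil\Lambda_q/\delta\rceil$, and ignore centers with $\Lambda_q=0$. Assign $v$ to $q$ with weight

$$\xi_{vq}=\frac{\sum_ax_a(v)\gamma_{aq}}{\sum_ax_a(v)}\le\frac1\delta\sum_ax_a(v)\gamma_{aq}.$$

Each member has total weight 1, and center $q$ has load at most $N_q$. By integrality of minimum-cost flow, there is an integral assignment with these capacities whose cost, at prices $N_q^\alpha d(v,q)^z$, is no larger. These prices dominate the true ones. By (P2) and Lemma 2, the true cost is at most

$$\sum_qN_q^\alpha\sum_v\xi_{vq}d(v,q)^z\le C\delta^{-\alpha-1}\sum_q\big(\Lambda_q+\Lambda_q^{\alpha+1}\big)R_q^z.$$

Hölder's inequality gives $\Lambda_q^{\alpha+1}\le(2/\delta)^\alpha\sum_a\gamma_{aq}\ell_a^{\alpha+1}$. Since $\ell_a\ge1/2$, also $\Lambda_q\le2^\alpha\sum_a\gamma_{aq}\ell_a^{\alpha+1}$. By (P4), the cost is therefore at most

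$$C\delta^{-2\alpha-1}\sum_a\ell_a^{\alpha+1}R_a^z\le C\delta^{-4\alpha-6}L.\qquad\square$$

### A.4 Proofs of Theorem 1 and Corollary 1

For Theorem 1, add the constraints $L_t\le\tau_t$ to the relaxation. By Section 3.3, infeasibility gives the first alternative. Otherwise apply Proposition 1 to every group. The centers are shared and $J_t$ depends only on the assignment of $G_t$, so the assignments form one clustering. For the last statement, minimize $\sum_tL_t$ or $\max_tL_t/n_t$ instead. □

For Corollary 1, attach each member of $G_t$ to its original position by a new edge of length $D_t^{1/z}$, leaving the candidates in place. In the new metric, the benchmark has $J_t\le Cn_tk^{-\alpha}D_t$. Theorem 1 matches this up to a constant depending on $\varepsilon$, and the original costs are smaller still.

Every new distance from a member of $G_t$ to a center is at least $D_t^{1/z}$. Hence $\sum_qp_{tq}^{\alpha+1}\le C_\varepsilon k^{-\alpha}$. By Jensen's inequality,

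$$H(Q\mid G=t)\ge-\frac1\alpha\log\sum_qp_{tq}^{\alpha+1}\ge\log k-\frac1\alpha\log C_\varepsilon.$$

Together with $H(Q)\le\log(2k)$, this bounds $I(G;Q)$. □

## B Optimization with Exactly k Clusters

### B.1 Slots

Give each group its own slots $(q,1),(q,2),\dots$ at every center $q$. Placing $v\in G_t$ in slot $(q,s)$ costs $(s/n_t)^\alpha d(v,q)^z$. Let $g(Y)$ be the minimum cost of matching all objects to distinct slots of $Y$, with $g(\varnothing)=\infty$. By the rearrangement inequality, $g(Y)$ is the minimum ranked distortion with centers $Y$. It is computable by bipartite matching, since only $s\le n_t$ matters.

Let $O$ minimize $g$ over multisets of size $k$, and put $g^*=g(O)$. We use two facts.

(F1) Suppose a fractional placement has cost $\Xi$, places weight at least $1/4$ of each object, and loads each slot by at most an integer $b$. Then $g(Y)\le4(4b)^\alpha\Xi$. To see this, scale each object's weight to 1 and spread slot $s$ over slots $4b(s-1)+1,\dots,4bs$. Then use integrality of bipartite matching.

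(F2) The function $g$ is supermodular (Shapley, 1962). Indeed, superimpose optimal matchings for $Y\cup Y'$ and $Y\cap Y'$. Each alternating path or cycle contains at most one slot outside $Y\cap Y'$. The edges can therefore be divided into a matching for $Y$ and a matching for $Y'$.

Write $\Delta_Y(u)=g(Y-u)-g(Y)$. By (F2), this deletion cost can only grow as $Y$ shrinks, and

$$\sum_{u\in A}\Delta_Y(u)\le g(Y-A)-g(Y). \tag{8}$$

### B.2 Cheap Deletions

For $u\in Y$, let $r_u=d(u,Y-u)$.

**Lemma 3.** *Let $|Y|\ge2$, let $U\subseteq Y$ be nonempty, and let $Z$ be a nonempty multiset of centers. Suppose $\mu:Z\to Y$ is at most 5-to-1 and satisfies:*

*(i) $d(o,\mu(o))\le d(o,u)$ for all $o\in Z$ and $u\in U$;*

*(ii) $d(o,\mu(o))\ge r_{\mu(o)}/10$ whenever $\mu(o)\in U$.*

*Then some $u\in U$ has $\Delta_Y(u)\le C_0\,(g(Y)+g(Z))/|U|$, where $C_0$ depends only on $\alpha$ and $z$.*

*Proof.* Choose a maximal family of disjoint pairs $(u,\pi(u))$ of distinct centers, with $u\in U$, $\pi(u)\in Y$ and $d(u,\pi(u))\le2r_u$. Let $A$ be the set of first entries.

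Fix a nearest neighbor for each center. By maximality, the nearest neighbor of an unpaired center of $U$ belongs to a pair. Two unpaired centers of $U$ cannot share their nearest neighbor, since they could then be paired. Thus at most $2|A|$ centers of $U$ are unpaired, and $|A|\ge|U|/4$.

Put $\mu'(o)=\pi(\mu(o))$ if $\mu(o)\in A$, and $\mu'(o)=\mu(o)$ otherwise. Then $\mu'$ maps into $Y-A$ and is at most 10-to-1. By (i) and (ii), $d(o,\mu'(o))\le21\,d(o,u)$ for every $u\in U$.

Take optimal matchings for $Y$ and $Z$. Consider an object $v$ with $Y$-slot $(u,s)$, where $u\in A$, and $Z$-slot $(o,s')$. Write $D=d(v,u)$ and $D'=d(v,o)$, so that $d(v,\mu'(o))\le22(D+D')$. Move $v$ as follows:

1. If $D\le D'$, use slot $(\mu'(o),s')$, at distance at most $44D'$.
2. If $D'<D$ and $r_u\le4D$, use slot $(\pi(u),s)$, at distance at most $9D$.
3. If $D'<D<r_u/4$, use slot $(\mu'(o),s)$, at distance at most $44D$.

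All other objects keep their slots. The total cost is at most $C(g(Y)+g(Z))$.

In case 3 we have $d(o,u)<r_u/2$, which holds for at most one $u$ given $o$. A slot therefore receives at most 10, 1 and 10 objects from the three cases, besides its original occupant. By (F1), $g(Y-A)\le C(g(Y)+g(Z))$. Now apply Eq. (8). □

In particular, suppose $|Y|>|Z|\ge1$. Match each center of $Z$ in turn to its nearest unused center of $Y$, and let $U$ consist of the centers never used. Condition (i) holds and (ii) is vacuous, so

$$\min_{u\in Y}\Delta_Y(u)\le C_0\,\frac{g(Y)+g(Z)}{|Y|-|Z|}. \tag{9}$$

### B.3 One Improvement Round

**Lemma 4.** *Given $k$ centers of cost $\Phi>0$, one can find $k$ centers of cost at most $Cg^*+\Phi/2$.*

*Proof.* **Pruning.** Repeatedly delete a center of least deletion cost, as long as the resulting cost is at most $2\Phi$. Let $S$ be the result and put $m=k-|S|+1$. By (F2), successive deletion costs are nondecreasing. The $m-1$ accepted deletions and the first rejected one together cost more than $\Phi$. Hence

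$$g(S)\le2\Phi,\qquad \Delta_S(u)>\Phi/m\quad\text{for all }u\in S. \tag{10}$$

**Most remaining centers lie near optimal centers.** Define $r_u$ relative to $S$, with $r_u=\infty$ if $|S|=1$. Let $B_u$ be the open ball of radius $r_u/10$ around $u$. These balls are disjoint. Let $X$ be the set of $u\in S$ whose ball contains no center of $O$. It includes every $u$ with $r_u=0$. We claim that $|X|\le Cm$.

Assume $|X|\ge m$, which forces $|S|\ge2$. For each $u\notin X$, map one center of $O\cap B_u$ to $u$. This leaves $|X|+m-1<2|X|$ centers of $O$. Map each of these in turn to the nearest center of $S$ that has so far received fewer than four of them.

Let $U$ consist of the centers of $X$ that receive fewer than four. Then $|U|\ge|X|/2$. Condition (i) of Lemma 3 holds because the centers of $U$ were always available, and because $u$ is the nearest center of $S$ to any point of $B_u$. Condition (ii) holds because $U\subseteq X$. Since $g^*\le\Phi$, Lemma 3 and Eq. (10) give $\Phi/m<3C_0\Phi/|U|$. This proves the claim.

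**A restricted relaxation.** Minimize the slot cost over nonnegative $y_i$ and $x_{vis}$, where $s$ now indexes slots, subject to

$$\sum_{i,s}x_{vis}=1,\qquad\sum_sx_{vis}\le y_i,\qquad\sum_{v\in G_t}x_{vis}\le y_i,$$

$$\sum_iy_i\le k+Cm,\qquad y(B_u)\ge1\quad\text{for all }u\in S\text{ with }r_u>0.$$

The multiset $O+X$ is feasible, so the optimum is at most $g^*$. Write $y=y^0+\sum_uy^u$, where $y^u$ is a unit mass in $B_u$. Then $y^0$ has mass at most $Cm$. Divide each $x_{vis}$ among these parts in proportion to their masses at $i$.

**Rounding.** Treat each part separately, with threshold $\vartheta=1/10$ for $y^0$ and $\vartheta=3/5$ for each $y^u$. Discard $y^0$ if its mass is below its threshold.

For $i$ in the support of a part, let $\rho(i)$ be the least radius around $i$ containing mass at least $\vartheta$ of that part. Select disjoint balls $B(i,\rho(i))$ greedily by increasing radius. Every $i$ is then within $2\rho(i)$ of the center of a selected ball. Move its mass and its placements there.

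At each selected center, open the collected mass rounded up, and spread the placements evenly over the copies. Each slot then has load at most 1. Each $y^u$ opens exactly one center, and $y^0$ opens at most 11 times its mass. This gives a multiset $Y$ with $|Y|\le k+C_1m$ for a constant $C_1\ge1$.

Call a placement of $v$ at $i$ *bad* if it was discarded or moved by more than $4d(v,i)$. If $B(v,d(v,i))$ contains mass at least $\vartheta$ of the relevant part, then $\rho(i)\le2d(v,i)$ and the placement is not bad. Since $\sum_sx_{vis}\le y_i$, the bad weight of $v$ in any one part is less than $\vartheta$.

Moreover, if $d(v,u)\ge r_u/5$, then $v$ has no bad weight in $y^u$. Its distances to $B_u$ are at least $r_u/10$, while moves inside $B_u$ have length at most $r_u/5$. At most one $u$ has $d(v,u)<r_u/5$. Thus each object keeps weight at least $1-1/10-3/5>1/4$ after bad placements are dropped. By (F1), $g(Y)\le Cg^*$.

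**Returning to k centers.** If $|Y|\le k$, add arbitrary centers and stop. Otherwise repeatedly delete a center of least deletion cost until $k$ remain. Fix a constant $\zeta\in(0,1)$ with $e^{C_0\zeta}\le5/4$.

While $h=|Y|-k$ exceeds $\zeta m$, apply Eq. (9) with $Z=O$. One deletion multiplies $g(Y)+g^*$ by at most $1+C_0/h$. Since

$$\sum_{\zeta m<h\le C_1m}\frac1h\le1+\ln(C_1/\zeta),$$

the cost after this phase is at most $C_2g^*$ for a constant $C_2$.

At most $\zeta m$ deletions remain. Before each of them, $|Y|-|S|\ge m$. By Eq. (9) with $Z=S$, each multiplies $g(Y)+2\Phi$ by at most $1+C_0/m$. The final cost is at most

$$\tfrac54(C_2g^*+2\Phi)-2\Phi=\tfrac54C_2g^*+\Phi/2.\qquad\square$$

### B.4 Proof of Theorem 2

Start from any $k$ centers. Repeat Lemma 4 until the cost is zero or a round fails to reduce it by a factor $3/4$, and keep the best solution. In the second case $3\Phi/4<Cg^*+\Phi/2$, so $\Phi<4Cg^*$. The number of rounds is logarithmic in the ratio of the initial cost to the smallest positive slot cost, and hence polynomial in the input length. Finally, Eq. (2) gives $g^*\le\mathrm{OPT}$ and the bound on $J^{(\varepsilon)}$. □

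## C Proof of the Lower Bounds

### C.1 The Construction

Take a graph on $N$ vertices, an integer $r$, and a constant $\kappa\ge2$. Put $k=N-r$ and $w=k-\kappa$. For each $\kappa$-clique, create one group with $w$ members at the basis vector $\mathbf e_u$ for each vertex $u$ of the clique. All groups have the same size, so we drop the common normalization.

Suppose there is an independent set of size $r$. Open centers at the other $k$ vertices. Each group then has at most one vertex without a center. Send the $w$ members at that vertex to distinct centers outside the clique, and keep all other members at their own vertices. Every group costs at most $2w$.

Now consider any clustering with at most $k'\le4w/3$ centers. Call $u$ *covered* if some center has squared distance less than $1/2$ from $\mathbf e_u$. A center covers at most one vertex, so at least $N-k'$ vertices are uncovered. By convexity, a group whose clique is entirely uncovered costs at least

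$$\frac12\sum_qn_{tq}^{\alpha+1}\ge\frac{(\kappa w)^{\alpha+1}}{2k'^{\,\alpha}}\ge\frac{\kappa w}{2}\Big(\frac{3\kappa}4\Big)^\alpha. \tag{11}$$

In both applications below, $k'\le4w/3$ holds for large $N$.

### C.2 The Worst Group

Choose $\kappa>4\Gamma$ and $0<\gamma<\min\{\eta,1/\kappa\}$. It is NP-hard to distinguish graphs with independence number at least $N^{1-\gamma}$ from those with independence number at most $N^\gamma$ (Zuckerman, 2007). Put $r=\lceil N^{1-\gamma}\rceil$.

In the first case, some $k$-clustering charges every group at most $2w$. In the second, any $k+k^{1-\eta}$ centers leave at least $r/2\ge(N^\gamma+1)^{\kappa-1}$ vertices uncovered, for large $N$. By the Erdős–Szekeres bound for Ramsey numbers, these vertices contain a $\kappa$-clique. By Eq. (11), its group costs more than $\Gamma\cdot2w$. This proves Theorem 3(a). □

### C.3 The Total Cost

There is a constant $\gamma>0$ for which it is NP-hard, given a cubic graph and $r\le N/2$, to distinguish independence number at least $r$ from independence number at most $r-\gamma N$. This is the gap form of the APX-hardness result of Alimonti & Kann (2000). Put $\kappa=2$ and $\varepsilon_0=\min\{\gamma/2,1/10\}$.

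In the first case, the $3N/2$ groups give $\mathrm{OPT}\le3Nw$. In the second, any $(1+\varepsilon_0)k$ centers leave at least $r-\gamma N/2$ vertices uncovered. These span at least $\gamma N/2$ edges, since deleting one endpoint of each edge leaves an independent set. By Eq. (11), the total cost is at least $(\gamma N/2)\,w\,(3/2)^\alpha$. Taking $c=\gamma/7$ proves Theorem 3(b). □
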